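# A Universally Truthful Constant-Factor Auction for HetNet Spectrum with Private Channels and Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station in a heterogeneous network (HetNet) sells resource blocks whose quality differs from user to user, and must keep some blocks free for its in-band relays. A bidder has no use for fewer blocks than it demands, and can discard surplus ones. The auction originally proposed for this model trusts the reported channel qualities and demands, and has no welfare guarantee. We design a randomized polynomial-time auction in which prices, channel qualities and demands are all private. Truthful bidding is a dominant strategy for every outcome of the random choices. On every instance, the expected social welfare is at least an absolute constant fraction of the optimum. The result holds more generally for monotone gross substitutes valuations with private minimum demands. The constant is extremely small ($2^{-10014}$), so the result settles the order of the approximation ratio and does not give a practical scheduler.

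## I. Introduction

An LTE-Advanced base station divides its resource blocks (RBs) among user equipments and relay nodes. A good division depends on how much each bidder values data, how good its channel is on each RB, and how many RBs it needs. The base station learns all three from the bidders, who may lie.

Zhang, Li and Wu [1] formulated this task as an auction. For identical RBs they obtained an approximation ratio tending to $1/e$ for small demands. For heterogeneous RBs, their *extended HetNet model*, they proposed a greedy rule without a ratio, and assumed that only prices can be misreported. That rule can lose a factor of order $N$, the number of RBs. Take flat channels, four bidders with demand $N/4$ and total value 2 each, and $N$ bidders with demand 1 and value 1. Algorithm 3 of [1] earns 6, while the optimum is at least $N$.

We ask whether a constant ratio is possible when the whole bid is private. We require *universal* truthfulness: lying must not help even a bidder who knows the auctioneer's random choices. The Vickrey-Clarke-Groves (VCG) auction is unavailable because the allocation problem is NP-hard. The known guarantees for subadditive bidders do not apply, since a minimum demand makes RBs complementary, and they also deteriorate as $N$ grows [3], [4].

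We answer the question positively. Theorem 5 gives a polynomial-time, universally truthful and individually rational auction with a constant ratio in expected welfare. It covers all monotone gross substitutes valuations with a private minimum demand, which include the HetNet valuations when surplus RBs can be discarded. It needs no prior distribution, no bound on demands and no verification of channel reports. No polynomial-time algorithm beats $1-1/e$ unless P = NP, so the ratio is optimal up to the value of the constant. The theorem also yields a constant ratio for gross substitutes auctions with a limit on the number of winners.

The main difficulty comes from bidders who can barely afford their demand. Such a bidder withdraws when one RB it counted on goes to someone else, and under heavy competition almost every winner is in this position. However, heavy competition also means that a sparse sample of the bidders contains enough of them. Our auction therefore sells to bidders with a clear surplus, and passes the remaining supply to recursive calls with sparser samples and more accurate prices. The losses at successive levels form a geometric series, so the depth of the recursion does not enter the ratio.

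Sec. II reviews earlier work and Sec. III states the model. Sec. IV designs one selling round, and Sec. V combines rounds into the auction. Sec. VI concludes, and two longer proofs are in the appendices.

## II. Background & Related Work

### A. Background of Resource Allocation in LTE-Advanced

An RB is a small time-frequency unit. Its data rate depends on the user's channel, which the user reports through a channel quality indicator (CQI). An in-band relay receives data on some RBs and forwards it on others. Relays with disjoint coverage can forward on the same RBs, so one reserve as large as the largest relay allocation suffices [1].

### B. Related Work

Hong and Garcia [9] handle private channel states by running VCG at each base station, in a model without minimum demands. Bilò *et al.* [10] study envy-free revenue with exact demands, and Adany *et al.* [11] study all-or-nothing assignment without incentives. Without relays or incentives, the HetNet problem is submodular maximization under a knapsack constraint, for which $1-1/e$ is achievable [12].

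For identical items, Dobzinski and Nisan [7] give a deterministic truthful $1/2$-approximation, and Vöcking [8] gives a universally truthful approximation scheme. For $N$ heterogeneous items, Dobzinski *et al.* [2] give a universally truthful ratio $\Omega(1/\sqrt N)$ for general valuations. It is the best published guarantee of this kind that we know to cover our valuations as stated. Assadi *et al.* [3] obtain $1/\mathrm{poly}(\log\log N)$ for subadditive bidders, and Rubinstein and Singla [4] obtain $\Omega(1/\log\log N)$ for fractionally subadditive bidders. Rounding methods [5], [6] give the weaker property of truthfulness in expectation.

We use several known ideas. Estimating the optimum from a sample [23], with a separate second-price auction for a dominant bidder, follows [2]. Prices are learned from samples in [4], [13]–[15], with sample bounds that grow with the number of items. Small multiplicative price perturbations appear in [4]. The substitutability of gross substitutes bidders is from [18], [21]. Our main addition is the recursion over sampling rates, together with a selling round that limits the sale probability of each RB separately.

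## III. System Model

There is a set $M$ of $N$ RBs, and there are $n$ bidders, some of which are publicly known to be relays. An allocation gives disjoint sets $S_i\subseteq M$ to the bidders. It is *feasible* if, for every relay $i$, at least $|S_i|$ RBs remain unallocated. Utility is value minus payment. Social welfare is total value, and OPT is its maximum over feasible allocations.

We consider sealed-bid auctions. One is *universally truthful* if truthful bidding is a dominant strategy for each fixing of its random choices. It is *individually rational* if a truthful bidder never has negative utility. We write $p(S)=\sum_{j\in S}p_j$ and $y^+=\max(y,0)$.

### A. Extended HetNet Model

Bidder $i$ privately knows a price $v_i\ge0$ per unit of data, a rate $c_{ij}\ge 0$ for each RB $j$, and a demand $r_i\ge1$. A winner receives a set $S$ of exactly $r_i$ RBs, worth $v_i\sum_{j\in S}c_{ij}$.

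A bidder who misreports its demand may receive a set of another size. A smaller set is worth nothing, and from a larger set the bidder uses its best $r_i$ RBs. A false CQI may also cause transmission losses. These only hurt the liar, so we ignore them.

The following hardness result is a direct consequence of [16].

**Theorem 1.** *For every fixed $\delta>0$, approximating OPT within $1-1/e+\delta$ is NP-hard, even without relays or incentives.*

*Proof:* Take an instance of maximum $k$-coverage on $m$ elements. Create one RB per element and $(k-1)m$ further RBs. Each set becomes a bidder with price 1, demand $m$, rate 1 on its elements and rate 0 elsewhere. At most $k$ bidders can win. Any $k$ bidders can divide the elements they cover and fill their demands from the other RBs. The problems are thus equivalent, and [16] gives the stated hardness. ∎

### B. Gross Substitutes with Minimum Demands

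A valuation is *gross substitutes* (GS) if, whenever some item prices rise, the items of an optimal bundle whose prices did not change lie in a new optimal bundle [17]. All our GS valuations are monotone, vanish on $\emptyset$, and are accessed by value queries with rational answers.

In the general model, bidder $i$ privately knows a GS valuation $g_i$ and an integer $r_i\ge1$. Its value for $S$ is $g_i(S)$ if $|S|\ge r_i$, and 0 otherwise.

The HetNet model is the case where $g_i(S)$ is $v_i$ times the sum of the (at most) $r_i$ largest rates in $S$. To deliver exactly $r_i$ RBs, we cut each winning bundle down to the best $r_i$ RBs according to the bid. This preserves feasibility and the value of a truthful bidder, and cannot raise the value of a liar. It therefore suffices to treat the general model.

We use the following standard facts [17]–[20].

- **(G1)** Additive valuations are GS. The GS property is preserved by positive scaling, by ignoring goods, by sums over disjoint sets of goods, and by adding $\lambda\min(|S|,k)$ with $\lambda\ge0$. It is also preserved by truncation, $S\mapsto\max_{S'\subseteq S,|S'|\le k}g(S')$, and by replacing a good with copies of which only one counts.
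- **(G2)** The maximum welfare $\mathcal W(Q,Y)$ of GS agents $Q$ from goods $Y$ is submodular in $Y$.
- **(G3)** There are *Walrasian prices* $\pi\ge0$ with $\mathcal W(Q,Y)=\pi(Y)+\sum_{t\in Q}\max_{S\subseteq Y}(g_t(S)-\pi(S))$. They and an optimal allocation can be computed in polynomial time.

**Lemma 1.** *For GS valuations:*

*(a) $\mathcal W(Q,Y)-\mathcal W(Q,Y\setminus S)$ is nondecreasing in $Q$.*

*(b) $\mathcal W(Q,Y)$ is submodular in $Q$.*

*(c) If $S'$ is a random subset of $S$ that misses each element with probability at most $\delta$, then $\mathbb E g(S')\ge(1-\delta)g(S)$.*

*Proof:* We have
$$\mathcal W(Q+t,Y)-\mathcal W(Q,Y)=\max_{S\subseteq Y}\big\{g_t(S)-[\mathcal W(Q,Y)-\mathcal W(Q,Y\setminus S)]\big\}.$$
By (G2) the right side is nondecreasing in $Y$, which gives (a). Substituting (a) into the same identity gives (b). For (c), order $S$ and let $y_j$ be the successive marginal values. They sum to $g(S)$, and submodularity gives $g(S')\ge\sum_{j\in S'}y_j$. ∎

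## IV. Auction Design for a Single Round

Let $d=\lfloor N/16\rfloor$, and suppose $d\ge1$. A round sells only bundles of at most $d$ RBs. Accordingly, each $g_i$ is truncated to $d$ RBs, and a bid with $r_i>d$ is replaced by the null bid $r_i=1$, $g_i=0$.

Let $A$ be a pool of bidders and $R$ the set of available RBs. A *fractional assignment* $x$ gives weights $x_{iS}\ge0$ to pairs with $i\in A$, $S\subseteq R$ and $|S|\le d$. It *fits* a cap $q$ and budgets $b$ if
$$\sum_S x_{iS}\le q\quad(i\in A),\qquad \sum_{i,\,S\ni j}x_{iS}\le b_j\quad(j\in R).$$
The second sum is the *load* on $j$. The value and the shortfall of $x$ are
$$\operatorname{val}(x)=\sum x_{iS}\,g_i(S),\qquad \Delta(x)=\sum x_{iS}\,(r_i-|S|)^+ .$$
Our LP relaxation is
$$V(q,b,A,R)=\max\{\operatorname{val}(x): x\text{ fits }(q,b),\ \Delta(x)=0\}.$$

**Lemma 2.** *Suppose $|R|\ge N/4$ and $b_j\ge\varepsilon>0$ for all $j\in R$. Every $x$ that fits $(q,b)$ satisfies*
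$$\operatorname{val}(x)\le\Big(1+\frac{8\Delta(x)}{\varepsilon N}\Big)V(q,b,A,R).$$

*Proof:* Complete each short bundle $S$ with uniformly random RBs from $R\setminus S$, a set of size at least $N/8$. The value does not fall, and each load rises by at most $8\Delta(x)/N$. Dividing the weights by $1+8\Delta(x)/(\varepsilon N)$ restores the budgets. ∎

Put $\varepsilon_0=2^{-100}$ and $q_0=\varepsilon_0^{100}$. A round has an accuracy $\varepsilon\le\varepsilon_0$, which is a power of 2. Its budgets $b_j\in[\varepsilon,2-2\varepsilon]$ are multiples of $\varepsilon$. Its other parameters are as follows.

| Role | Parameters |
|---|---|
| Sampling rate | $q=\varepsilon^{100}$ |
| Number and spacing of tiers | $K=\varepsilon^{-2}$, $h=\varepsilon^3$ |
| Penalty per missing RB | $\Lambda=16/(\varepsilon N)$ |
| Learning window, epochs and runs | $H=\varepsilon^{-22}$, $T=\varepsilon^{-43}$, $J=\varepsilon^{-15}$ |
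| Length and number of scenarios | $\gamma=\varepsilon^{25}$, $L=\varepsilon^{-39}$, $\mu=\gamma L=\varepsilon^{-14}$ |
| Price surcharge | $\sigma=\varepsilon^5$ |

All welfare and accuracy bounds in the rest of this section assume $|R|\ge N/4$ and the normalization
$$V(q_0,2\cdot\mathbf 1,A,M)\le1,\qquad g_i(M)\le1\quad(i\in A).\tag{1}$$
Condition (1) passes to subsets of $A$. Truthfulness needs neither assumption. We abbreviate $V=V(q,b,A,R)$.

### A. Learning Prices

Split each bidder $i$ into $K$ *types* $\tau=(i,k)$, one for each *tier* $k=1,\dots,K$. Type $\tau$ has demand $r_\tau=r_i$, cap $q/K$ and valuation $g_\tau=a_kg_i$, where $a_k=1-kh$.

Let $\tilde V$ be the LP optimum for the types. Splitting a solution evenly among tiers, or merging tiers, shows that $(1-\varepsilon)V\le\tilde V\le V\le1$. Lemma 2 applies to types as well, so a fitting assignment satisfies
$$\operatorname{val}(x)\le\tilde V+\Lambda\Delta(x)/2.\tag{2}$$

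Define
$$\phi_\tau(S)=g_\tau(S)-\Lambda(r_\tau-|S|)^+,\qquad \operatorname{net}(x)=\operatorname{val}(x)-\Lambda\Delta(x),$$
$$u_\tau(p)=\Big(\max_{S\subseteq R,\,|S|\le d}\phi_\tau(S)-p(S)\Big)^+,\qquad D(p)=b\cdot p+\frac qK\sum_\tau u_\tau(p).$$
Weak duality gives $D(p)\ge\tilde V$ for all $p\ge0$.

We sample bidders through *tickets*. In a *batch of length* $y$, each type receives tickets from an independent Poisson process of rate $q/K$, run for time $y$. A ticket inherits the data of its type, and a bid is read only if its owner holds a ticket. We use the Mecke formula [22]: for a finite Poisson process $Q$, an independent copy $Q'$ and a function $\psi\ge0$,
$$\mathbb E\sum_{t\in Q}\psi(t,Q-t)=\mathbb E\sum_{t\in Q'}\psi(t,Q).\tag{3}$$
In words, seen from any one ticket, the other tickets form a fresh copy of the process.

Algorithm 1 learns prices in a simulated market. Let $z=b/\varepsilon$, a positive integer vector. In the *market of size $m$* there are $mz_j$ copies of RB $j$. Ticket $t$ has the GS valuation
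$$g_t(S)+\Lambda\min(|S|,r_t)=\phi_t(S)+\Lambda r_t,$$
where $S$ is the set of distinct RBs it holds. Let $\pi_m(Q)$ be Walrasian prices for a set $Q$ of tickets in this market. We give all copies of an RB the lowest of their prices, which preserves the identity in (G3).

> **Algorithm 1: Price Learning**
>
> 1. Set $Q=\emptyset$.
> 2. For each epoch $\nu=0,\dots,T-1$, let $I_\nu=\{\nu+H+1,\dots,\nu+2H\}$ and run a batch of length $1/\varepsilon$. Maintain the prices $P=\frac1H\sum_{m\in I_\nu}\pi_{m-1}(Q)$. An arriving ticket $t$ joins $Q$ if $u_t(P)>0$.
> 3. Output $p$, the value of $P$ at a uniformly random moment.
> 4. Take an optimal allocation to the final $Q$ in the market of size $T+2H$, with bundles of at most $d$ RBs. Output the fractional assignment $X$ that gives each ticket's bundle weight $\varepsilon/(T+2H)$.

The assignment $X$ always respects the budgets. Let $\bar x=\mathbb EX$, which is used only in the analysis, and let $\bar x_\tau=\sum_S\bar x_{\tau S}$. Let $\Gamma(p)=D(p)-\operatorname{net}(\bar x)$ be the duality gap. The next theorem is proved in Appendix A.

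**Theorem 2.** *Assume (1) and $|R|\ge N/4$. Then $\bar x$ fits $(q/K,b)$, and*
$$\mathbb E\,\Gamma(p)\le\varepsilon^{20},\qquad \Delta(\bar x)\le\varepsilon^{20}N,\qquad V-2\varepsilon\le\operatorname{val}(\bar x)\le1+\varepsilon^{20}.$$

Writing $u_\tau=u_\tau(p)$, the gap is a sum of nonnegative terms:
$$\Gamma(p)=\sum_jp_j\big(b_j-\operatorname{load}_j(\bar x)\big)+\sum_\tau\Big(\frac qK-\bar x_\tau\Big)u_\tau+\sum_{\tau,S}\bar x_{\tau S}\big(u_\tau-\phi_\tau(S)+p(S)\big).\tag{4}$$

### B. Allocation and Payment Rules

The round runs VCG jointly over $L$ hypothetical copies of the cell, called *scenarios*, and then implements one of them. Limiting the number of scenarios in which an RB is used limits the probability that it is sold.

> **Algorithm 2: One Round, with accuracy $\varepsilon$ and budgets $b$**
>
> 1. Run Algorithm 1 independently $J+1$ times on $A$ and $R$. Take $p$ from the first run, and set $\bar p_j=p_j+\sigma/N$.
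> 2. Draw $\kappa$ uniformly from $\{1,\dots,1/\varepsilon\}$. Let $\hat\ell_j$ be the load that tiers $k\ge\kappa$ place on $j$ in $X$, averaged over the other $J$ runs. Round it down to a multiple $\beta_j$ of $\varepsilon$, and set $\bar\beta_j=\beta_j+2\varepsilon$.
> 3. For each of $L$ scenarios, draw a batch of length $\gamma$ from tiers $k\ge\kappa$. A ticket *qualifies* if $u_t(p)>\sigma r_t/N$. Let $Q$ be the set of qualified tickets.
> 4. Give every $t\in Q$ a bundle $S_t\subseteq R$ with $r_t\le|S_t|\le d$. Bundles in one scenario must be disjoint, and RB $j$ may lie in at most $4\mu\bar\beta_j$ bundles overall. Maximize $\sum_t(g_t(S_t)-\bar p(S_t))$, and call the optimum $f(Q)$. If there is no solution, put $f(Q)=-\infty$ and skip step 5.
> 5. Choose a scenario uniformly. For each $t\in Q$ in it, let $\theta_t=f(Q)-f(Q-t)$. If $\theta_t>0$ and its owner holds no other ticket in this round, sell $S_t$ to the owner for $(g_t(S_t)-\theta_t)/a_k$, where $k$ is the tier of $t$.
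> 6. Remove the sold RBs from $R$, and all ticket holders of steps 1 and 3 from $A$. Return $\beta$.

**Lemma 3.** *Step 4 runs in time polynomial in $|Q|$, $N$, $L$ and the input size. If $f(Q)>-\infty$, then $f$ is submodular on the subsets of $Q$.*

*Proof:* Create one good for each pair of an RB and a scenario. Ticket $t$ values only goods in its own scenario, with valuation $g_t(S)+\lambda\min(|S|,r_t)$. Add a seller who keeps $y_j$ of the goods for RB $j$ and has value
$$\sum_j\big(\bar p_jy_j+\lambda\min(y_j,L-4\mu\bar\beta_j)\big).$$
All agents are GS by (G1). Take $\lambda>\sum_tg_t(R)+L\bar p(R)$. An optimal allocation then meets all demands and supply limits whenever that is possible, and its welfare is $f(Q)+\lambda\sum_tr_t$ plus a constant. Its bundles have at most $d$ RBs, because the valuations are truncated and $\bar p>0$. Now apply (G3) and Lemma 1(b). ∎

**Lemma 4.** *For every fixing of its random choices, Algorithm 2 is truthful and individually rational.*

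*Proof:* A bidder $i$ can win only if it holds exactly one ticket $t$, and $t$ lies in the chosen scenario. This condition does not depend on bids. When it holds, $p$, $\beta$ and the set $Q_-$ of other qualified tickets do not depend on $i$'s bid.

Let $f(Q_-\mid S)$ be the optimum for $Q_-$ after $S$ is set aside in the chosen scenario, using one unit of each of its RBs' limits. With $k$ the tier of $t$, define
$$\Pi(S)=\big(\bar p(S)+f(Q_-)-f(Q_-\mid S)\big)/a_k\ \ge\ \bar p(S)/a_k,$$
and let $\Pi(S)=\infty$ if $f(Q_-\mid S)=-\infty$. These prices do not depend on $i$'s bid. Every bid yields either nothing at price 0, or some $S$ with $|S|\le d$ at price $\Pi(S)$.

If the true demand exceeds $d$, all these bundles are worthless, and the null bid wins nothing. Otherwise there are two cases. If the true bid qualifies, step 4 maximizes $g_i(S)-\Pi(S)$ over $r_i\le|S|\le d$, and step 5 sells exactly when this maximum is positive. If it does not qualify, then $a_kg_i(S)-\bar p(S)\le u_t(p)-\sigma r_i/N\le0$ for every such $S$, so winning nothing is optimal. ∎

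### C. Social Welfare of a Round

Fix $\kappa$, and let $\ell_j$ be the load that tiers $k\ge\kappa$ place on $j$ in $\bar x$. Call $j$ *misjudged* if $|\hat\ell_j-\ell_j|>\varepsilon$. Loads lie in $[0,2]$, so Chebyshev's inequality gives
$$\Pr[j\text{ is misjudged}]\le1/(J\varepsilon^2)=\varepsilon^{13}.\tag{5}$$
This event is independent of $p$.

For each ticket $t$ of step 3, let $O_t$ be the set it would buy if its scenario were chosen and its owner held no other ticket. This set may be empty. The ticket's *regret* is
$$\rho_t=u_t(p)-\big(g_t(O_t)-p(O_t)\big)\ge0 .$$
Appendix B proves that the total regret is small.

**Lemma 5.** *Assume (1) and $|R|\ge N/4$. Conditional on any $\kappa$ and any $p$ with $\Gamma(p)\le\varepsilon^{18}$, we have $\mathbb E\sum_t\rho_t\le\mu\varepsilon^4/2$.*

Small regret alone does not give high welfare, since a bidder may be nearly indifferent between an expensive bundle and nothing. Comparing adjacent tiers resolves this. Let
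$$w_{ik}=\sum_S\bar x_{(i,k)S}\,g_i(S).$$
Write $w_{<\kappa}$, $w_{=\kappa}$ and $w_{>\kappa}$ for its sums over all bidders and the indicated tiers. Theorem 2 gives
$$V-2\varepsilon\le w_{<\kappa}+w_{=\kappa}+w_{>\kappa}\le2.\tag{6}$$

**Theorem 3.** *Assume (1) and $|R|\ge N/4$. Conditional on $\kappa$, the expected welfare of Algorithm 2 is at least $\gamma(w_{>\kappa}-\varepsilon)$.*

*Proof:* Extend the definitions of $a_k$ and $u_{(i,k)}$ to $k=K+1$, and put
$$s_{ik}=(u_{(i,k)}-u_{(i,k+1)})/h\ge0 .$$
For a ticket $t$ of type $(i,k)$, we have $u_{(i,k+1)}\ge(a_k-h)g_i(O_t)-p(O_t)$. Hence
$$g_i(O_t)\ge s_{ik}-\rho_t/h.\tag{7}$$
In the other direction, every $S$ satisfies $u_{(i,k)}\ge\phi_{(i,k+1)}(S)-p(S)+hg_i(S)$. Hence
$$g_i(S)\le s_{ik}+\big(u_{(i,k+1)}-\phi_{(i,k+1)}(S)+p(S)\big)/h.$$
Let $\chi_i$ indicate that $i$ has no ticket in step 1. Multiply the last inequality by $\chi_i\bar x_{(i,k+1)S}$ and sum. By (4),
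$$\frac qK\sum_{i,\,k\ge\kappa}\chi_is_{ik}\ \ge\sum_{i,\,k>\kappa}\chi_iw_{ik}-\Gamma(p)/h.\tag{8}$$

The expected number of tickets of one bidder in the whole round is at most
$$q\big((J+1)T/\varepsilon+\mu\big)\le\varepsilon^{40}.\tag{9}$$
By Markov's inequality, $\Gamma(p)\le\varepsilon^{18}$ with probability at least $1-\varepsilon^2$. We count welfare only on this event.

Each type with $k\ge\kappa$ has $\mu q/K$ tickets in step 3 on average. By (3), the owner of a given ticket has no other ticket in that step with probability at least $e^{-\mu q}$. Its scenario is chosen with probability $1/L$. By (7), (8) and Lemma 5, the expected welfare is at least
$$\gamma\Big(e^{-\mu q}(1-\varepsilon^2-\varepsilon^{40})\,w_{>\kappa}-\varepsilon^{15}-\varepsilon/2\Big)\ge\gamma(w_{>\kappa}-\varepsilon).\qquad∎$$

## V. A Truthful Auction for the Whole Cell

A round leaves out the tiers below $\kappa$, which may carry almost all the value. Together, however, these tiers give each bidder weight at most $\varepsilon q$. Their value therefore survives a large reduction of the sampling rate, and Algorithm 3 passes it to rounds of higher accuracy. The sets $A$ and $R$ are shared by all calls.

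> **Algorithm 3: Sell$(\varepsilon,b)$**
>
> 1. If $nq\le\varepsilon$, return.
> 2. Run Algorithm 2 to obtain $\beta$, and set $b'_j=b_j-\beta_j+\varepsilon$.
> 3. Call Sell$(\varepsilon/2,b')$ a total of $2^{25}$ times in succession.

Since $0\le\beta_j\le b_j$, the budgets $b'_j$ are multiples of $\varepsilon$ in $[\varepsilon,2-\varepsilon]$. They are thus valid for accuracy $\varepsilon/2$. Each child call has parameters $\gamma'=2^{-25}\gamma$ and $q'=2^{-100}q\ge\varepsilon q$.

**Theorem 4.** *A call Sell$(\varepsilon,b)$ starting from $(A,R)$, together with its descendants, has the following properties.*

*(a) It sells each RB $j$ with probability at most $4\gamma(b_j+6\varepsilon)\le9\gamma$.*

*(b) It removes each bidder from $A$ with probability at most $2\gamma\varepsilon^{15}$.*

*(c) If (1) holds and $|R|\ge(1/4+2\varepsilon)N$, its expected welfare is at least $\gamma\big(V(q,b,A,R)-12\varepsilon\big)$.*

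*Proof:* We use induction from the deepest calls upwards. If the call returns in step 1, (a) and (b) are trivial, and (c) follows from $V\le nq\le\varepsilon$. Otherwise, condition on $\kappa$.

(a) Given $\beta$, the round sells $j$ with probability at most $4\mu\bar\beta_j/L=4\gamma(\beta_j+2\varepsilon)$. The children together sell it with probability at most $4\gamma(b'_j+3\varepsilon)$. The sum is $4\gamma(b_j+6\varepsilon)$.

(b) By (9), the round contributes at most $\gamma\varepsilon^{15}$. The children together contribute at most $2\gamma(\varepsilon/2)^{15}$.

(c) Consider one child, with random starting sets $(A',R')$, and let $V'=V(q',b',A',R')\le1$. Build an assignment $y$ from the tiers $k<\kappa$ of $\bar x$. Merge each bidder's tiers, drop the bidders outside $A'$, and delete from every bundle the RBs that are misjudged or outside $R'$.

Each bidder has weight at most $\varepsilon q\le q'$ in $y$. An RB that is not misjudged has load at most $b_j-\ell_j\le b'_j$. So $y$ fits $(q',b')$.

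By (a), (b) and (5), each RB of each bundle is lost with probability at most $2\varepsilon^{13}$. Lemma 1(c) and Theorem 2 give
$$\mathbb E\operatorname{val}(y)\ge w_{<\kappa}-4\varepsilon^{13},\qquad \mathbb E\Delta(y)\le5\varepsilon^{13}N .$$
Let $\mathcal E$ be the event $|R'|\ge(1/4+\varepsilon)N$. By (a) and Markov's inequality, it fails with probability at most $9\gamma/\varepsilon$. On $\mathcal E$, Lemma 2 gives $V'\ge\operatorname{val}(y)-8\Delta(y)/(\varepsilon N)$. Since $\operatorname{val}(y)\le2$ always,
$$\mathbb E[\mathbf 1_{\mathcal E}V']\ge w_{<\kappa}-4\varepsilon^{13}-18\varepsilon^{24}-40\varepsilon^{12}\ge w_{<\kappa}-\varepsilon .$$

The induction hypothesis applies on $\mathcal E$, so this child earns at least $\gamma'(w_{<\kappa}-7\varepsilon)$ in expectation. Summing over the children and adding Theorem 3 gives $\gamma(w_{<\kappa}+w_{>\kappa}-8\varepsilon)$. Finally, $\mathbb E_\kappa w_{=\kappa}\le2\varepsilon$, and (6) yields (c). ∎

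It remains to obtain the normalization (1), protect the relay reserve, and serve large demands.

> **Algorithm 4: The Auction**
>
> Run one of the following branches, each with probability $1/2$.
>
> *Single-winner branch.* Each bidder's score is its largest value for a bundle that is feasible when it is the only winner. The highest positive score wins such a bundle and pays the second highest score.
>
> *Main branch* (sell nothing if $d=0$).
>
> 1. Preprocess the bids as in Sec. IV. Place each bidder independently and uniformly in one of two groups, $A_0$ and $A_1$. Bidders in $A_1$ win nothing.
> 2. Compute $Z=8V(q_0,\mathbf 1,A_1,M)$. Stop if $Z=0$. Otherwise measure all values and payments in units of $Z$.
> 3. Reserve $d$ uniformly random RBs. Let $R$ be the other RBs, and let $A=A_0$.
> 4. Call Sell$(\varepsilon_0,\mathbf 1)$ a total of $1/(64\gamma_0)$ times, where $\gamma_0=\varepsilon_0^{25}$.

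**Theorem 5.** *For bidders with private monotone GS valuations and private minimum demands, Algorithm 4 always returns a feasible allocation, is universally truthful and individually rational, and can be implemented in polynomial time with value queries. Its expected welfare is at least $2^{-10014}\,\mathrm{OPT}$. In particular, this holds in the extended HetNet model of Sec. III-A with prices, rates and demands all private.*

*Proof:* **Feasibility and incentives.** The first branch is a second-price auction. In the main branch, sold bundles are disjoint and have at most $d$ RBs, so the reserve is large enough for every relay.

Tickets, and hence pool membership, do not depend on bids. A bid in $A_0$ is first read in the round in which its owner receives a ticket, and the owner leaves the pool after that round. Lemma 4 therefore gives truthfulness and individual rationality.

**Welfare.** Let $v^*$ be the welfare of the first branch. Let $V^*=V(q_0,\mathbf 1,A_0\cup A_1,M)$, in the original units. An optimal allocation has at most 15 bundles of more than $d$ RBs, each worth at most $v^*$. Its other winning bundles, with weight $q_0$ each, form an LP solution. Thus
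$$\mathrm{OPT}\le15v^*+V^*/q_0\le2\max(v^*,V^*)/q_0.\tag{10}$$
We show that one of the branches earns at least $\max(v^*,V^*)/2500$. This is clear if $v^*\ge V^*/100$, so suppose otherwise.

Each bidder then contributes at most $V^*/100$ to an optimal LP solution. The share of $A_1$ has mean $V^*/2$ and variance at most $(V^*)^2/400$. With probability at least $0.96$, both groups have share at least $V^*/4$. Condition on such a split. Then
$$2V^*\le Z\le8V^*,\qquad V_0:=V(q_0,\mathbf 1,A_0,M)\ge V^*/4 .$$
Doubling the budgets at most doubles the LP value, and $g_i(M)\le v^*$ after preprocessing. So (1) holds in units of $Z$.

Consider the sets $(A,R)$ at the start of any call in step 4. By Theorem 4(a), each RB is outside $R$ with probability at most $1/16+(1+6\varepsilon_0)/16<0.13$. Hence $|R|\ge N/2$ with probability at least $0.74$. By Theorem 4(b), each bidder of $A_0$ is outside $A$ with probability less than $0.01$.

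Restrict an optimal solution for $V_0$ to $A$ and $R$. Its value is at most $V_0$ always, and at least $0.86V_0$ in expectation by Lemma 1(c). When $|R|\ge N/2$, its shortfall is at most $N/2$. Lemma 2 with $\varepsilon=1$ gives
$$\mathbb E\big[\mathbf 1_{|R|\ge N/2}\,V(q_0,\mathbf 1,A,R)\big]\ge(0.86-0.26)V_0/5\ge V^*/36 .$$
By Theorem 4(c), the main branch earns at least
$$\frac{0.96}{64}\Big(\frac{V^*}{36}-96\varepsilon_0V^*\Big)\ge\frac{V^*}{2500}.$$
Together with (10), this gives expected welfare at least $10^{-4}q_0\,\mathrm{OPT}$, where $q_0=2^{-10000}$.

**Running time.** The ellipsoid method computes $Z$. Dual separation requires maximizing $g_i(S)-p(S)$ over $r_i\le|S|\le d$, which is a GS demand problem after adding a large multiple of $\min(|S|,r_i)$. The scores in the first branch are computed in the same way.

A round runs only if $1/\varepsilon<n^{1/99}$, and at most $\varepsilon^{-25}$ rounds have accuracy $\varepsilon$. So the numbers of rounds, runs, epochs, copies and scenarios are polynomial. By (9), the expected total number of tickets is $O(n)$. Each market is solved by (G3) or Lemma 3.

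For a worst-case time bound, draw all random choices in advance with finite precision and with $O(n)$ tickets, within total variation distance $2^{-10020}$ of their ideal distribution. Only the order of the arrivals and observation moments in each epoch is needed. These choices do not depend on bids, so truthfulness is unaffected. The ratio remains at least $10^{-4}q_0-2^{-10020}\ge2^{-10014}$. ∎

**Corollary 1.** *For monotone GS bidders and any public limit $k$ on the number of winners, there is a polynomial-time universally truthful auction with the same constant ratio.*

*Proof:* We may assume $k\le n$. Given $m$ goods, add $(k-1)m$ worthless goods, set every demand to $m$, and use no relays. At most $k$ bidders can win. Any allocation of the original goods to $k$ bidders can be padded to meet their demands, so the optimum is unchanged. Apply Theorem 5. ∎

## VI. Conclusion

In the extended HetNet model with free disposal of surplus RBs, a polynomial-time universally truthful auction can keep a constant fraction of the optimal welfare, even when prices, channels and demands are all private. The same holds for GS bidders with minimum demands. Our constant comes almost entirely from the initial sampling rate $q_0$. It gives no useful guarantee at real cell sizes, and we report no simulations. Two questions remain open here: whether a universally truthful auction can approach $1-1/e$, and whether a deterministic truthful auction can achieve any constant in polynomial time.

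## Appendix A: Proof of Theorem 2

Let $G_m(Q)$ be the optimal welfare of $Q$ in the market of size $m$. Define
$$F_m(Q)=G_m(Q)-\Lambda\sum_{t\in Q}r_t,\qquad \delta_m(Q)=G_m(Q)-G_{m-1}(Q)\ge0 .$$
By (G2) and Lemma 1(a), $\delta_m(Q)$ is nonincreasing in $m$ and nondecreasing in $Q$. In particular, $\delta_m\le G_m/m$. Weak duality for the market of size $m-1$, with prices $\pi_m$, gives
$$z\cdot\pi_m(Q)\le\delta_m(Q).\tag{11}$$

For a new ticket $t$ and any $S\subseteq R$, we also have
$$F_m(Q+t)-F_m(Q)\ge\phi_t(S)-\pi_{m-1}(Q)(S).\tag{12}$$
To see this, give $t$ one copy of each RB in $S$. Since $z\ge\mathbf 1$, at least $(m-1)z$ copies remain. By (G2), the loss to $Q$ is at most its gain from adding those copies to the market of size $m-1$. By weak duality, that gain is at most $\pi_{m-1}(Q)(S)$.

During epoch $\nu$, use the potential
$$\Psi=\frac1H\sum_{m\in I_\nu}F_m(Q).$$
At the end of each epoch, including the last, the window moves to $I_{\nu+1}$. The potential starts at 0 and changes in two ways.

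*Arrivals.* Averaging (12) over the window shows that an arrival $t$ raises $\Psi$ by at least $u_t(P)$. The expected gain from arrivals in an epoch is therefore at least $\mathbb E\int\frac qK\sum_\tau u_\tau(P)$, where the integral is over the time of that epoch.

*Moving the window.* Evaluate all $\delta_m$ and $G_m$ at the set $Q$ reached at the end of the epoch. The move raises $\Psi$ by $\frac1H\sum_{m\in I_\nu}\delta_{m+1}$. The epoch has length $1/\varepsilon$ and $b=\varepsilon z$, so (11) and monotonicity in $Q$ give
$$\int b\cdot P\le\frac1H\sum_{m\in I_\nu}\delta_{m-1}.$$
The last expression exceeds the gain from the move by at most
$$\frac{\delta_{\nu+H}+\delta_{\nu+H+1}}H\le\frac{2G_{\nu+H}}{H(\nu+H)}.\tag{13}$$

We next bound this error. Let $m=\nu+2H+1$, the top of the new window. The potential never decreases, so $F_m\ge\Psi\ge0$. Take an optimal allocation in the market of size $m$, weight its bundles by $\varepsilon/m$, and let $x$ be the expectation of this assignment.

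The loads of $x$ are at most $b$. A type has received $(\nu+1)q/(\varepsilon K)$ tickets on average, so its weight is at most $q/K$. Moreover, $\operatorname{net}(x)=(\varepsilon/m)\mathbb EF_m\ge0$. By (2),
$$\Lambda\Delta(x)\le\operatorname{val}(x)\le1+\Lambda\Delta(x)/2,$$
so $\operatorname{val}(x)\le2$. Consequently,
$$\frac\varepsilon m\,\mathbb EG_m\le\operatorname{val}(x)+\Lambda\sum_jb_j\le\frac{33}\varepsilon .$$
Since $G_{\nu+H}\le G_m$ and $m\le3(\nu+H)$, the expectation of (13) is at most $200/(H\varepsilon^2)$.

Summing over the epochs gives
$$\frac T\varepsilon\,\mathbb ED(p)-\frac{200T}{H\varepsilon^2}\ \le\ \mathbb E\Psi_{\rm final}\ \le\ \mathbb EF_{T+2H}=\frac{T+2H}\varepsilon\operatorname{net}(\bar x).$$
The assignment $\bar x$ is the assignment $x$ above for the last epoch. So it fits $(q/K,b)$, and $\operatorname{net}(\bar x)\le1$ by (2). It follows that
$$\mathbb E\Gamma(p)\le\frac{2H}T+\frac{200}{H\varepsilon}=202\varepsilon^{21}\le\varepsilon^{20}.$$

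Finally, $D(p)\ge\tilde V$ and (2) give
$$\tilde V-\varepsilon^{20}\le\operatorname{net}(\bar x)\le\tilde V-\Lambda\Delta(\bar x)/2 .$$
Hence $\Lambda\Delta(\bar x)/2\le\varepsilon^{20}$. This proves the bound on $\Delta(\bar x)$ and, through (2), the upper bound on the value. The lower bound follows from $\operatorname{val}(\bar x)\ge\operatorname{net}(\bar x)$ and $\tilde V\ge V-\varepsilon$. ∎

## Appendix B: Proof of Lemma 5

Fix $\kappa$ and $p$, and write $\Gamma=\Gamma(p)\le\varepsilon^{18}$. Since $D(p)\le2$,
$$\frac qK\sum_\tau u_\tau\le2,\qquad \bar p(R)\le3/\varepsilon .$$
Also $u_\tau\le1$ by (1), and $\sum_\tau\bar x_\tau r_\tau\le2N+\Delta(\bar x)\le3N$.

*Step 1: unqualified tickets.* Such a ticket has regret $u_t\le\sigma r_t/N$. By (4), their expected total regret is at most
$$\mu\Big(\frac\sigma N\sum_\tau\bar x_\tau r_\tau+\Gamma\Big)\le4\mu\varepsilon^5 .$$
For qualified types, (4) instead gives
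$$\sum_{\tau\text{ qualified}}\Big(\frac qK-\bar x_\tau\Big)r_\tau\le\Gamma N/\sigma\le\varepsilon^{13}N.\tag{14}$$

*Step 2: doubling the tickets.* A qualified ticket satisfies $\theta_t\le g_t(S_t)-\bar p(S_t)\le u_t$, so $\rho_t\le u_t-\theta_t^+$. Here a marginal value is read as $-\infty$ when the larger ticket set has no solution.

Let $Q'$ be an independent copy of $Q$. Put $Q^*=Q\cup Q'$ and $U=\sum_{t\in Q^*}u_t$. Applying (3) conditional on $\beta$ gives
$$\mathbb E\sum_{t\in Q}\rho_t\le\mathbb E\sum_{t\in Q'}\Big(u_t-\big(f(Q+t)-f(Q)\big)^+\Big).\tag{15}$$
The sum on the right is always at most $U$. If $f(Q^*)>-\infty$, Lemma 3 gives
$$\sum_{t\in Q'}\big(f(Q+t)-f(Q)\big)\ge f(Q^*)-f(Q)\ge f(Q^*)-\sum_{t\in Q}u_t .$$
In that case the sum is at most $U-f(Q^*)$. We now construct a solution for $Q^*$ that makes this difference small.

*Step 3: drawing bundles.* Independently, each ticket $t\in Q^*$ of type $\tau$ draws a bundle $B_t=S$ with probability $\bar x_{\tau S}K/q$. With the remaining probability it draws nothing, and we set $B_t=\emptyset$. Let $e_t=u_t-\phi_t(B_t)+p(B_t)$ if it draws a bundle, and $e_t=u_t$ otherwise. Then $e_t\ge0$, and (4) gives $\mathbb E\sum e_t\le2\mu\Gamma$.

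Obtain $B'_t$ from $B_t$ by deleting each RB $j$ for which one of the following holds:

1. $j$ is misjudged;
2. another ticket in the same scenario drew $j$;
3. more than $3\mu\bar\beta_j$ tickets drew $j$.

Consider a given ticket that drew $j$, and use (3). The first event has probability at most $\varepsilon^{13}$ by (5), and the second at most $4\gamma$. Conditional on an estimate $\hat\ell_j$ for which $j$ is not misjudged, the number of other tickets that drew $j$ is Poisson with mean at most $2\mu\ell_j\le2\mu\bar\beta_j$. Since $\mu\bar\beta_j$ is an integer, Chebyshev's inequality bounds the third event by $2/(\mu\bar\beta_j)\le\varepsilon^{13}$.

Each RB is thus deleted with probability at most $3\varepsilon^{13}$. Let $\Delta'=\sum_t(r_t-|B'_t|)^+$. Lemma 1(c), Theorem 2 and (14) give
$$\mathbb E\sum_t\big(g_t(B_t)-g_t(B'_t)\big)\le12\mu\varepsilon^{13},$$
$$\mathbb E\Delta'\le2\mu\big(\varepsilon^{20}+\varepsilon^{13}+6\varepsilon^{13}\big)N\le16\mu\varepsilon^{13}N .$$

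*Step 4: a likely event.* Let $\omega_t=\max(r_t,|B_t|)\le N/16$. Let $\mathcal G$ be the event that $\Delta'\le\varepsilon\mu N/4$ and that $\sum\omega_t\le N/8$ in every scenario. The first condition fails with probability at most $64\varepsilon^{12}$.

In one scenario, $\mathbb E\sum\omega_t\le6\gamma N$, by the budgets, Theorem 2 and (14). So (3) gives $\mathbb E\sum_{t\ne t'}\omega_t\omega_{t'}\le36\gamma^2N^2$, where the sum is over ordered pairs. If $\sum\omega_t>N/8$, this double sum is at least $N^2/128$. By Markov's inequality and a union bound,
$$\Pr[\mathcal G^c]\le64\varepsilon^{12}+4608L\gamma^2\le\varepsilon^{10}.$$

*Step 5: meeting the demands.* On $\mathcal G$, each scenario has at least $N/8$ unused RBs in $R$, and total shortfall at most $N/8$. Spread each ticket's shortfall fractionally and evenly over the unused RBs of its scenario. Within a scenario, each RB receives at most one unit. Over all scenarios, RB $j$ receives at most
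$$8\Delta'/N\le2\varepsilon\mu\le\mu\bar\beta_j$$
units. The bundles $B'_t$ use $j$ at most $3\mu\bar\beta_j$ times, so its limit is respected. At prices $\bar p$, the added RBs cost at most $24\Delta'/(\varepsilon N)$.

This fractional completion is a flow from tickets, through pairs of a scenario and an RB, to RBs. Its demands and capacities are integers. So an integral completion of no greater cost exists, and it is a solution for $Q^*$. By monotonicity, on $\mathcal G$,
$$U-f(Q^*)\le\sum_te_t+\sum_t\big(g_t(B_t)-g_t(B'_t)\big)+\frac\sigma N\sum_t|B_t|+\frac{24\Delta'}{\varepsilon N}.$$
The right side is always nonnegative, and its expectation is at most
$$\mu\big(2\varepsilon^{18}+12\varepsilon^{13}+4\varepsilon^5+384\varepsilon^{12}\big)\le5\mu\varepsilon^5 .$$

*Step 6: the remaining event.* The variable $U$ is a Poisson sum of terms at most 1, so its mean and variance are both at most $4\mu$. By the Cauchy-Schwarz inequality,
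$$\mathbb E[U\mathbf 1_{\mathcal G^c}]\le\sqrt{20\mu^2\varepsilon^{10}}\le5\mu\varepsilon^5 .$$
Thus (15) is at most $10\mu\varepsilon^5$. Adding Step 1, the expected total regret is at most $14\mu\varepsilon^5\le\mu\varepsilon^4/2$. ∎
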